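# Adaptive Ordering from Trimmed Data: A Near-Optimal Policy for Convex, Short-Memory Newsvendor Problems with Independent Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an adaptive version of the trimmed-mean newsvendor model of Bertsimas and Thiele. Orders for $n$ items are placed over $T$ periods to minimize the average of the worst fraction $a$ of total costs. Demand is known only through historical paths; it is independent across periods and otherwise arbitrary. The system is convex, and a stock error can be repaired for at most $\kappa$ times its one-period penalty. For an expected relative regret of $\varepsilon$ against the best history-dependent policy, we show that: (a) the exact solution of the empirical problem can require order $1/(a^2\varepsilon^2)$ paths when $a$ and $\varepsilon$ are small and the horizon is long, even with $n=\kappa=1$; (b) the same dynamic program, run with a small credit to its running account, requires only $n\kappa^2/(a\varepsilon^2)$ paths up to logarithmic factors; and (c) for small $\varepsilon$, every method requires order $\kappa/(a\varepsilon^2)$ paths in the worst case. For fixed $n$ and $\kappa$, the corrected policy is therefore optimal up to logarithms, and the horizon enters only through a logarithm.

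## 1 Introduction

Bertsimas and Thiele [2] proposed to choose orders by discarding the most favorable historical outcomes and optimizing the average of the rest. One number, the retained fraction $a$, then expresses the attitude to risk. Their multi-period model fixes all orders in advance, and their evidence on future performance is numerical. Two questions remain. How should trimmed data be used when orders can react to demand? How much data does this take?

For a risk-neutral decision-maker, much is known. Levi, Roundy and Shmoys [9] and Cheung and Simchi-Levi [7] give distribution-free relative guarantees without and with capacities. As tabulated in [15], these use order $T^5\log T/\varepsilon^2$ and $T^6\log T/\varepsilon^2$ paths. Besbes and Mouchtaki [3] determine the exact single-period regret. For bounded demand and additive error per period, Xie, Ma and Xin [15] remove the dependence on the horizon, and Qin, Simchi-Levi and Zhu [11] give matching lower bounds.

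Trimming adds a difficulty. The optimal order depends on the cost accumulated so far, so the dynamic program carries a running account; see Chen et al. [6] and Bäuerle and Ott [1]. The account links all periods even when stock perishes overnight. Chávez and Li [5] study the sample complexity of control problems with such static risk measures. In tabular reinforcement learning with bounded returns, Wang, Kallus and Sun [14] obtain regret proportional to $1/a$ in general, and to the optimal $1/\sqrt a$ under a continuity assumption. Besbes and Rieger [4] analyze the tail risk of a single data-driven decision. Jiang et al. [8], whose paper we know only through the description in [4], give high-probability guarantees for a risk-averse multi-period inventory model.

We know of no earlier guarantee for the trimmed total cost that is relative, distribution-free and of the optimal order in $a$. We show that the natural method cannot provide one, and that a small change to it does.

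The contributions of this paper are the following.

1. We exhibit a repeated single-item newsvendor problem on which the exact empirical solution, built from $N$ paths, has expected relative regret at least of order $\min\{1,1/(a\sqrt N)\}$. This holds for $a\le1/16$ and $T\ge 1+64N/a$. The policy sets an optimistic target, falls behind it, and then takes a risk in order to catch up.

2. We correct the policy without changing its dynamic program. For convex systems with independent periods and repair ratio $\kappa$, about $n\kappa^2/(a\varepsilon^2)$ paths then give expected relative regret $\varepsilon$. We assume no bound, density or second moment for the demand.

3. We prove that the dependence on $a$ and $\varepsilon$ is optimal up to logarithms, among all methods.

The ratio $\kappa$ is bounded independently of $T$ when goods perish, when they can be bought and returned without limit, or when costs are discounted. It grows linearly with $T$ in the undiscounted backlog model.

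**Structure of the paper:** Section 2 describes the model and the two policies. Section 3 shows how the plain policy fails. Section 4 analyzes the corrected policy and proves the general lower bound. Section 5 concludes.

## 2 The Closed-Loop Framework

### 2.1 The Model

We use the following notation for period $t=1,\dots,T$:

| Symbol | Meaning |
|---|---|
| $x_t$ | the state before ordering, with $x_1$ given |
| $y_t\in Y_t(x_t)\subseteq\mathbb R^n$ | the stock after ordering |
| $K_t(x_t,y_t)\ge0$ | the ordering cost |
| $D_t\in\mathcal D_t\subseteq\mathbb R^n$ | the demand, fully observed after ordering |
| $\ell_t(y_t,D_t)$ | the holding and shortage cost |
| $x_{t+1}=f_t(y_t,D_t)$ | the next state |

The functions $\ell_t$ and $f_t$ are defined on $\mathbb R^n\times\mathcal D_t$. The vectors $D_1,\dots,D_T$ are independent. Their laws may differ, and items may be dependent within a period. A policy chooses $y_t$ as a function of past demands. Its total cost is $C=\sum_t(K_t+\ell_t)$.

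Fix $a\in(0,1]$, which corresponds to the trimming factor $1-a$ of [2]. By Rockafellar and Uryasev [12], the average of a cost $X\ge0$ over its worst fraction $a$ of outcomes is

$$\mathrm{CVaR}_a(X)=\min_{\phi\ge0}\Big\{\phi+\frac1a E(X-\phi)^+\Big\}.\tag{1}$$

This functional is monotone, subadditive and positively homogeneous, and it lies between $EX$ and $EX/a$. A minimizer in (1) is at most the minimum, so

$$\mathrm{CVaR}_a(X)\le u\quad\Longrightarrow\quad E(X-u)^+\le au.\tag{2}$$

Let $\mathrm{OPT}$ be the infimum of $\mathrm{CVaR}_a(C)$ over all policies, including those that know the demand laws.

We assume that there are a norm $\|\cdot\|$, numbers $\rho_t>0$ and a *repair ratio* $\kappa\ge1$ with the following properties. We write $L_t=\kappa\rho_t$.

**(A1) Mismatch is costly.** $\ell_t(y,d)\ge\rho_t\|y-d\|$.

**(A2) Errors can be repaired.** Take any $(y,d),(y',d')\in\mathbb R^n\times\mathcal D_t$ and any policy that continues from $(y',d')$. Then some policy continuing from $(y,d)$ costs at most $L_t(\|y-y'\|+\|d-d'\|)$ more on every demand path. Costs are counted from $\ell_t$ onward.

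**(A3) The system is convex.** Given two policies starting from the same state in the same period, and any weighted average of their costs, some policy costs no more than that average on every demand path.

For examples, take the $\ell_1$ norm and unit holding and shortage costs $h,b>0$. Let $\kappa_0=\max(h,b)/\min(h,b)$.

- For perishable items with convex ordering costs and constraints, such as a budget, we can take $\kappa=\kappa_0$.
- With carry-over and backlog, and unlimited purchases and returns at unit costs between $0$ and $r$, one order repairs the error. We can take $\kappa=\kappa_0+r/\min(h,b)$.
- With carry-over and backlog, convex costs and constraints on the order quantities, and a discount factor $\zeta\in(0,1]$, we can copy the other policy's orders. This gives $\kappa=\kappa_0\min\{T,1/(1-\zeta)\}$.

If demand is at most $\bar d$ and the price is $p$, adding the forgone revenue $p(\bar d-d)$ to $\ell_t$ makes $C$ a constant minus the profit. This raises $\kappa$ by at most $\max_t p/\rho_t$. The trimmed profit of [2] is then covered, with regret measured relative to that shortfall.

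### 2.2 The Plain Policy and the Credited Policy

The data are independent demand paths $d^0,d^1,\dots,d^N$. We call $d^1,\dots,d^N$ the *planning data* and set $d^0$ aside. Starting from $V_{T+1}(x,w)=w^+$, define

$$\begin{aligned}
U_t(y,d,w)&=V_{t+1}\big(f_t(y,d),\,w+\ell_t(y,d)\big),\\
Q_t(y,w)&=\frac1N\sum_{k=1}^N U_t(y,d_t^k,w),\\
V_t(x,w)&=\min_{y\in Y_t(x)}Q_t\big(y,\,w+K_t(x,y)\big).
\end{aligned}\tag{3}$$

Choose a *target* $\hat\phi\ge0$ that minimizes $\phi+V_1(x_1,-\phi)/a$. We assume that the minima are attained and selected measurably. Ties may be broken in any way that does not use $d^0$.

The *credited policy* with parameter $\theta\in[0,1/2]$ keeps an account, starting at $W_1=-\hat\phi$. In period $t$ it chooses a $y_t$ that attains $V_t(x_t,W_t)$. After seeing $D_t$, it sets

$$W_{t+1}=W_t+K_t+\ell_t-\theta r_t,\qquad r_t=\rho_t\big(\|y_t-D_t\|+\|D_t-d_t^0\|\big).\tag{4}$$

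The credit $\theta r_t$ is only a bookkeeping entry. The policy is always judged on its real total cost $\hat C$.

The *plain policy* is the case $\theta=0$. By (1) and (3), it exactly minimizes the trimmed cost over the $N^T$ scenarios obtained by recombining the planning data.

We write $\hat R$ for the $\mathrm{CVaR}_a$ of $\hat C$ on fresh demand, conditional on all the data. When $0<\mathrm{OPT}<\infty$, the *expected relative regret* is $E\hat R/\mathrm{OPT}-1$.

**Lemma 2.1 (The value functions)** *The function $U_t$ depends only on the planning data of periods after $t$. In $w$ it is nonnegative, nondecreasing, convex and $1$-Lipschitz. Moreover,*

$$U_t(y,d,w)\le U_t\big(y',d',\,w+L_t(\|y-y'\|+\|d-d'\|)\big).\tag{5}$$

**Proof:** By backward induction, $U_t(y,d,w)$ is the smallest average of $(w+\text{cost from }\ell_t\text{ onward})^+$ that a policy can achieve over the $N^{T-t}$ remaining scenarios. Convexity follows from (A3), and (5) from (A2). The other properties are inherited from $w\mapsto w^+$. □

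## 3 The Failure of the Plain Policy

The in-sample cost of an optimized decision is too low on average. This is the optimizer's curse of Smith and Winkler [13]. Here it also harms later decisions, because the policy tries to meet the target that the sample has set.

**Theorem 3.1 (The plain policy)** *Let $a\le1/16$, $N\ge1$ and $T\ge1+64N/a$. There is a perishable single-item problem satisfying (A1)–(A3) with $\kappa=1$ on which the plain policy, under any tie-breaking rule, has expected relative regret at least*

$$\frac1{512}\min\Big\{1,\frac1{a\sqrt N}\Big\}.$$

**Proof:** Put $M=T-1$, $\beta=16a$, $\gamma=1/(4\sqrt N)$ and $\tau=1/\sqrt{aM}$. Then $\beta\le1$, $\tau\le\gamma/2$ and $M\ge1024$. In every period, let $\ell_t(y,d)=|y-d|$.

- For $t\le M$, demand is $0$ or $2/M$ with equal probability. Orders lie in $[0,2/M]$ and are free.
- In period $T$, demand is $0$ with probability $2a$ and $1$ otherwise. Orders lie in $[0,1]$ and have unit cost $1-\beta$.

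The last period costs $1-\beta y$ if $D_T=1$, and $(2-\beta)y$ if $D_T=0$. Ordering the midpoint in every period costs exactly $2-\beta/2$. Hence $\mathrm{OPT}\le2-\beta/2$.

*The data.* Let $q_t$ be the frequency of zero demand in period $t$ of the planning data, and let $\hat b=M^{-1}\sum_{t\le M}|2q_t-1|$. For $t\le M$, the variable $2q_t-1$ has second moment $1/N$ and fourth moment at most $3/N^2$. Hölder's inequality gives $E\hat b\ge1/\sqrt{3N}$. Also $\mathrm{Var}(\hat b)\le1/(NM)$, so Chebyshev's inequality gives $P(\hat b<2\gamma)\le168/M\le1/4$. By Markov's inequality, $P(q_T\ge\beta/2)\le1/4$. Thus, with probability at least $1/2$,

$$\hat b\ge2\gamma\quad\text{and}\quad q_T<\beta/2.\tag{6}$$

Fix data satisfying (6).

*The target.* Consider ordering the more frequent demand value in each period $t\le M$, and $1/2$ in period $T$. Over the recombined scenarios, the cost has mean $2-\beta/2-\hat b$ and variance at most $1/M$. By the Cauchy–Schwarz inequality, its trimmed cost exceeds its mean by at most $\tau$. The target is at most the optimal empirical trimmed cost, so

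$$\hat\phi\le2-\beta/2-2\gamma+\tau.$$

*The last order.* Under the true law, every feasible order in a period $t\le M$ has expected cost $1/M$. The cost $C'$ of these periods is therefore $1$ plus a martingale of variance at most $1/M$. So $C'\ge1-\tau$ with probability at least $1-a\ge1/2$. On that event,

$$W_T=C'-\hat\phi\ge-1+\beta/2+\gamma.$$

The last order minimizes

$$(1-q_T)(W_T+1-\beta y)^++q_T\big(W_T+(2-\beta)y\big)^+.$$

For $y<(W_T+1)/\beta$, the right derivative is at most $2q_T-\beta<0$. Hence $y_T\ge1/2+\mu$, where $\mu=\min\{1/2,\gamma/\beta\}\ge\gamma$.

The event $\{C'\ge1-\tau,\ D_T=0\}$ has probability at least $a$. On it, $\hat C\ge2-\beta/2+\mu-\tau$. Therefore $\hat R\ge\mathrm{OPT}+\mu/2$ under (6). Since $\hat R\ge\mathrm{OPT}$ always and $1\le\mathrm{OPT}\le2$, the expected relative regret is at least $\mu/8$. Substituting $\gamma/\beta=1/(64a\sqrt N)$ completes the proof. □

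**Remarks:**

- The target is wrong only by order $1/\sqrt N$. The attempt to recover this amount multiplies the error by order $1/a$.
- At $N\approx1/a^2$ and $T\approx64/a^3$, the regret of the plain policy stays above a constant as $a\to0$. By the next section, that of the credited policy is at most of order $\sqrt a$, up to logarithms.

## 4 The Credited Policy

### 4.1 The Guarantee

Throughout this section, $A=\log(e/a)$.

**Theorem 4.1 (Sufficient sample size)** *There is a universal constant $c$ with the following property. Assume (A1)–(A3) and independent periods, and let $\varepsilon\in(0,1]$.*

*(a) The credited policy with $\theta=\varepsilon/(100A)$ satisfies $E\hat R\le(1+\varepsilon)\,\mathrm{OPT}$ whenever*

$$N\ge c\,\frac{n\kappa^2}{a\,\varepsilon^2}\,A^2\log(2\kappa TN).$$

*(b) The plain policy satisfies $E\hat R\le(1+\varepsilon)\,\mathrm{OPT}$ whenever*

$$N\ge c\,\frac{n\kappa^2}{a^2\varepsilon^2}\,A\log(2\kappa TN).$$

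Part (b) shows that Theorem 3.1 is sharp up to logarithms.

The idea behind (a) is that sampling errors are large only where the value function is steep in the account. Those are also the states in which a credit lowers the value most. We bound the variance of the errors by the gain from the credits, and the two terms cancel. We never need to know how often the policy visits such states.

Cancelling a variance term against a negative drift is a familiar device in learning theory; see, for instance, [10]. Here the credit (4) creates the drift.

### 4.2 Accounting for the Credits

We may assume $\mathrm{OPT}<\infty$. Fix $R>\mathrm{OPT}$ and a policy whose cost $C^*$ satisfies $\mathrm{CVaR}_a(C^*)\le R$. It suffices to prove $E\hat R\le(1+\varepsilon)R$. We rescale all costs and the $\rho_t$ so that $R=1$. Stars refer to this comparison policy, and hats to the data-driven one. Both face the same fresh demands.

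Let $S_t=\rho_t\|D_t-d_t^0\|$ and $S=\sum_tS_t$. By (A1), $\sum_t r_t\le C+S$ for either policy.

**Lemma 4.2 (Demand dispersion)** *We have $ES\le2$ and $\mathrm{CVaR}_a(S)\le6A$.*

**Proof:** By (A1), $S_t\le\ell_t(y_t^*,D_t)+\ell_t(y_t^*,d_t^0)$. The two terms have the same law, so $ES\le2EC^*\le2$. Using (2),

$$\sum_tE(S_t-2)^+\le2\sum_tE\big(\ell_t(y^*_t,D_t)-1\big)^+\le2E(C^*-1)^+\le2a.$$

Hence $\sum_t(S_t-2)^+$ has trimmed mean at most $2$.

Next, $X=\sum_t\min(S_t/2,1)$ is a sum of independent variables in $[0,1]$ with $EX\le1$. So $Ee^X\le e^{e-1}$. By Jensen's inequality,

$$\mathrm{CVaR}_a(X)\le\log(Ee^X/a)\le e-1+\log(1/a).$$

Adding the two parts gives $\mathrm{CVaR}_a(S)\le2e+2\log(1/a)\le6A$. □

Write $P_tF$ for the mean of a function $F$ under the law of $D_t$, and $\hat P_tF$ for its average over $d_t^1,\dots,d_t^N$. For a point $s=(y,w)$, define the *sampling error* and the *sensitivity* by

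$$\delta_t(s)=(P_t-\hat P_t)\,U_t(y,\cdot,w),$$

$$Z_t(s)=E_{D,D'}\Big[U_t(y,D,w)-U_t\big(y,D,\,w-L_t(\|y-D\|+\|D-D'\|)\big)\Big].$$

Here $D,D'$ are independent copies of $D_t$, and the planning data are held fixed.

Let $H_{tk}=L_tE_D\|D-d_t^k\|$ for $1\le k\le N$. These variables are independent, and

$$|\delta_t(s)|\le\frac1N\sum_kH_{tk}\ \text{ for all }s,\qquad\sum_{t,k}EH_{tk}=\kappa N\,ES\le2\kappa N.\tag{7}$$

Thus all sampling errors are integrable. By Lemma 2.1, $E\delta_t(s)=0$ whenever the point $s$ is independent of the planning data.

We follow two trajectories. The first is $\hat s_t=(\hat y_t,\hat w_t)$, where $\hat w_t=W_t+\hat K_t$ is the account after ordering. The second is $s_t^*=(y_t^*,w_t^*)$. For it, we open an account at $W_1^*=-8A$ and *charge* $r^*_t$ in every period:

$$w_t^*=W_t^*+K_t^*,\qquad W_{t+1}^*=w_t^*+\ell_t^*+r_t^*.$$

Finally, put

$$J=E\Big[\hat\phi+\frac1aW_{T+1}^+\Big],\qquad\hat Z=E\sum_tZ_t(\hat s_t),\qquad Z^*=E\sum_tZ_t(s_t^*).$$

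**Lemma 4.3 (The two accounts)** *We have $E\hat\phi\le1$, $Z^*\le8\kappa aA$, and*

$$aJ+\frac\theta\kappa\hat Z\le a+E\sum_t\delta_t(\hat s_t).\tag{8}$$

*In particular, $J$ is finite. Moreover,*

$$(1-\theta)E\hat R\le J+6\theta A,\qquad E\hat C\le2J+2.\tag{9}$$

**Proof:** For fixed $(y,d,w)$, the function

$$\Delta_d(u)=U_t(y,d,w)-U_t(y,d,w-u),\qquad u\ge0,\tag{10}$$

is nondecreasing and concave, and it vanishes at $0$. Hence $\Delta_d(\theta r)\ge(\theta/\kappa)\Delta_d(\kappa r)$. Convexity of $U_t$ also gives

$$U_t(y,d,w+r)-U_t(y,d,w)\ge\Delta_d(r)\ge\Delta_d(\kappa r)/\kappa.$$

The pair $(D_t,d_t^0)$ is independent of the planning data and of both trajectories up to the order of period $t$.

For the comparison policy, $V_t(x_t^*,W_t^*)\le Q_t(s_t^*)$ and $E\delta_t(s_t^*)=0$. Therefore

$$EV_t(x_t^*,W_t^*)+\frac1\kappa EZ_t(s_t^*)\le EV_{t+1}(x_{t+1}^*,W_{t+1}^*).$$

Summing over $t$ gives $Z^*/\kappa\le E(2C^*+S-8A)^+$. Since $\mathrm{CVaR}_a(2C^*+S)\le8A$, this is at most $8aA$ by (2).

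The same argument without charges, and with the account opened at $-\phi$, gives $EV_1(x_1,-\phi)\le E(C^*-\phi)^+$. Take the $\phi$ that minimizes (1) for $C^*$. By the choice of $\hat\phi$,

$$E\big[a\hat\phi+V_1(x_1,-\hat\phi)\big]\le a.\tag{11}$$

In particular, $E\hat\phi\le1$.

For the data-driven policy, $V_t(\hat x_t,W_t)=Q_t(\hat s_t)$ and $V_{t+1}(\hat x_{t+1},W_{t+1})=U_t(\hat y_t,D_t,\hat w_t-\theta\hat r_t)$. Therefore

$$EV_{t+1}(\hat x_{t+1},W_{t+1})+\frac\theta\kappa EZ_t(\hat s_t)\le EV_t(\hat x_t,W_t)+E\delta_t(\hat s_t).$$

Summing over $t$ and using (11) proves (8).

Lastly, (4) and $\sum_t\hat r_t\le\hat C+S$ give

$$(1-\theta)\hat C\le\hat\phi+W_{T+1}^++\theta S.$$

Taking expectations proves the second part of (9). For the first part, take $\mathrm{CVaR}_a$ conditional on the data, use subadditivity, and then take expectations. By (1), the expected conditional $\mathrm{CVaR}_a$ of $S$ is at most its unconditional value, which is at most $6A$. □

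### 4.3 The Sampling Error

It remains to bound the right-hand side of (8). The difficulty is that $\hat s_t$ depends on the sample that defines $\delta_t$. We first move the order to a reference point, and then move the account.

Let $(m_t)$ be one more demand path, independent of everything else and used only in the proof. For $s=(y,w)$, put

$$B_t(s)=L_t\|y-m_t\|,\qquad G_{t,s}(d)=U_t(y,d,w)-U_t\big(m_t,d,\,w-B_t(s)\big).$$

Applying (5) in both directions gives, in the notation of (10),

$$0\le G_{t,s}(d)\le\Delta_d\big(2B_t(s)\big)\le2B_t(s).\tag{12}$$

Let $U_t'$ denote the right derivative of $U_t$ in the account. It takes values in $[0,1]$. Put

$$\nu_t(v)=\mathrm{Var}_D\,U_t'(m_t,D,v).$$

**Lemma 4.4 (Variance is bounded by sensitivity)** *For fixed planning data and fixed $s=(y,w)$,*

$$E_{m_t}\big[P_tG_{t,s}\big]\le2Z_t(s),\qquad E_{m_t}\int_{-\infty}^{w-B_t(s)}\nu_t(v)\,dv\le12Z_t(s).$$

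**Proof:** Write $B=B_t(s)$. Since $B\le L_t(\|y-D\|+\|D-m_t\|)$ and $m_t$ is an independent copy of $D$, we have $E\Delta_D(B)\le Z_t(s)$. The function $\Delta_D$ is subadditive, so (12) gives the first inequality.

For the second, fix $m_t$ and let $\omega=w-B$. For independent copies $D,D'$, put

$$u=L_t\|D-D'\|,\qquad F_D(v)=U_t(m_t,D,v),\qquad I_D=F_D(\omega)-F_D(\omega-u),$$

and define $F_{D'}$ and $I_{D'}$ likewise. Let $g=F_D-F_{D'}$. For $v\le\omega$, (5) and convexity give

$$g(v)\le F_D(v)-F_D(v-u)\le I_D.$$

By symmetry, $|g|\le I_D+I_{D'}$ on $(-\infty,\omega]$.

The derivative $g'$ lies in $[-1,1]$ and has total variation at most $2$. Integrating by parts, for every $v_0<\omega$,

$$\int_{v_0}^\omega(g')^2\,dv=\big[gg'\big]_{v_0}^\omega-\int_{(v_0,\omega]} g\,dg'\le4(I_D+I_{D'}).$$

Since $\nu_t(v)=\frac12E_{D,D'}\,g'(v)^2$, it follows that $\int_{-\infty}^\omega\nu_t\le4E_{D,D'}I_D$.

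By (5) again,

$$I_D\le\Delta_D(2B+u)\le2\Delta_D(B)+\Delta_D(u).$$

The mean of the right-hand side over $D$, $D'$ and $m_t$ is at most $3Z_t(s)$. □

Write $\hat B_t=B_t(\hat s_t)$ and $B_t^*=B_t(s_t^*)$, and define the shifted accounts

$$\hat v_t=\hat w_t-\hat B_t,\qquad v_t^*=w_t^*-B_t^*.$$

For any sequence, let $\mathrm{TV}(v)=\sum_{t=1}^T|v_t-v_{t-1}|$, with $v_0=0$. Put

$$\Theta=\sum_t\hat B_t+\mathrm{TV}(\hat v)+\mathrm{TV}(v^*).$$

By (A1), Lemma 4.2 and (9), $E\sum_t\hat B_t\le\kappa(2J+4)$ and $E\sum_tB_t^*\le3\kappa$. The accounts satisfy

$$\mathrm{TV}(\hat w)\le\hat\phi+2\hat C+S,\qquad\mathrm{TV}(w^*)\le8A+2C^*+S.$$

Each shift adds at most twice its sum to the total variation. Therefore

$$E\Theta+1\le38\kappa A(1+J).\tag{13}$$

**Lemma 4.5 (Total sampling error)** *Let $\Gamma=8\kappa^2T^2N^4$ and $\Lambda=(n+2)\log(5\Gamma NT)$. For every $\lambda\in(0,1]$,*

$$E\sum_t\delta_t(\hat s_t)\le14\lambda\hat Z+12\lambda Z^*+\frac{3\Lambda(E\Theta+1)}{\lambda N}.$$

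**Proof:** The point $(m_t,v_t^*)$ is independent of the planning data, so $E\delta_t(m_t,v_t^*)=0$. It therefore suffices to bound $E(\Sigma_1+\Sigma_2)$, where

$$\Sigma_1=\sum_t\big[\delta_t(\hat s_t)-\delta_t(m_t,\hat v_t)\big],\qquad\Sigma_2=\sum_t\big[\delta_t(m_t,\hat v_t)-\delta_t(m_t,v_t^*)\big].$$

*Step 1: moving the order, when $\Theta\le\Gamma$.* We have $\Sigma_1=\sum_t(P_t-\hat P_t)G_{t,\hat s_t}$.

In period $t$, use the norm $|(y,w)|=L_t\|y\|+|w|$. Then $|G_{t,s}-G_{t,s'}|\le2|s-s'|$ pointwise. Let $\eta=1/(NT)$. Take an $\eta$-net of the ball of radius $2\Gamma$ about $(m_t,0)$, with at most $(5\Gamma NT)^{n+1}$ points. When $\Theta\le\Gamma$, this ball contains $\hat s_t$.

Fix a net point $s$. Condition on $m_t$ and on the planning data after period $t$. Write $G=G_{t,s}$ and $u=\lambda/(B_t(s)+\eta)$. By (12) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$P_te^{-uG}\le\exp\big(-u(1-\lambda)P_tG\big).$$

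Hence the exponential of $uN\big[(P_t-\hat P_t)G-\lambda P_tG\big]$ has mean at most $1$. Let $X$ be the maximum of these quantities over all periods and net points. Since $(X-\Lambda)^+\le e^{X-\Lambda}$,

$$(\Gamma+2)\,E(X-\Lambda)^+\le3\Gamma T(5\Gamma NT)^{n+1}e^{-\Lambda}\le1.$$

Passing from $\hat s_t$ to its nearest net point gives

$$(P_t-\hat P_t)G_{t,\hat s_t}\le\lambda P_tG_{t,\hat s_t}+\frac{(\hat B_t+2\eta)X^+}{\lambda N}+6\eta.$$

Sum over $t$, use $X^+\le\Lambda+(X-\Lambda)^+$, and apply Lemma 4.4. We obtain

$$E\big[\Sigma_1\mathbf 1_{\{\Theta\le\Gamma\}}\big]\le2\lambda\hat Z+\frac{\Lambda(E\Theta+2)+7}{\lambda N}.\tag{14}$$

*Step 2: moving the account, when $\Theta\le\Gamma$.* A separate bound for each period would cost a factor $T$. We group the periods by account level instead. Let

$$\xi_t(v)=(P_t-\hat P_t)U_t'(m_t,\cdot,v),\qquad\sigma_t(v)=\mathbf 1_{\{v<\hat v_t\}}-\mathbf 1_{\{v<v_t^*\}}.$$

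Then

$$\Sigma_2=\int\sum_t\sigma_t(v)\xi_t(v)\,dv.$$

Fix $v$. Condition on the path $(m_t)$ and on the planning data after period $t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the variable $\exp(\pm\lambda N\xi_t(v)-\lambda^2N\nu_t(v))$ has conditional mean at most $1$. By successive conditioning, its product over any interval $I$ of periods also has mean at most $1$. Therefore

$$Y(v)=\max_{I,\,\pm}\ \lambda N\sum_{t\in I}\big[\pm\xi_t(v)-\lambda\nu_t(v)\big]$$

satisfies $Ee^{Y(v)}\le2T^2$.

The periods with $\sigma_t(v)\ne0$ form $j(v)\le T$ maximal intervals of constant sign. Each interval begins when one of the two shifted accounts crosses the level $v$. Thus

$$\int j(v)\,dv\le\mathrm{TV}(\hat v)+\mathrm{TV}(v^*)\le\Theta.$$

When $\Theta\le\Gamma$, only levels in $[-\Gamma,\Gamma]$ contribute. Applying the definition of $Y(v)$ to each interval gives

$$\Sigma_2\le\lambda\sum_t\int_{-\infty}^{\max(\hat v_t,v_t^*)}\nu_t(v)\,dv+\frac1{\lambda N}\Big[\Lambda\Theta+T\int_{-\Gamma}^{\Gamma}(Y(v)-\Lambda)^+\,dv\Big].$$

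The last term in brackets has mean at most $4\Gamma T^3e^{-\Lambda}\le1$. Applying Lemma 4.4 to both trajectories,

$$E\big[\Sigma_2\mathbf 1_{\{\Theta\le\Gamma\}}\big]\le12\lambda(\hat Z+Z^*)+\frac{\Lambda E\Theta+1}{\lambda N}.\tag{15}$$

*Step 3: the case $\Theta>\Gamma$.* The function $d\mapsto U_t(\hat y_t,d,\hat w_t)-U_t(m_t,d,v_t^*)$ is bounded by $2\Theta$ in absolute value and is $2L_t$-Lipschitz. Hence

$$\Sigma_1+\Sigma_2\le\frac1N\sum_{t,k}\min(4\Theta,2H_{tk})\le\frac{4\Theta}N+2TH,$$

where $H$ is the second largest of the $H_{tk}$, or $0$ if there is only one.

By independence, Markov's inequality and (7), $P(H>x)\le2\kappa^2N^2/x^2$. So $E(H-x)^+\le2\kappa^2N^2/x$. When $\Theta>\Gamma$, we have $2TH\le\Theta/N+(2TH-\Gamma/N)^+$. Therefore

$$E\big[(\Sigma_1+\Sigma_2)\mathbf 1_{\{\Theta>\Gamma\}}\big]\le\frac{5E\Theta}N+\frac{8\kappa^2T^2N^3}\Gamma=\frac{5E\Theta+1}N.\tag{16}$$

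Adding (14)–(16), and using $\lambda\le1$ and $\Lambda\ge9$, proves the lemma. □

### 4.4 Proof of Theorem 4.1

Combining Lemmas 4.3 and 4.5 with (13) yields

$$J-1\le\Big(14\lambda-\frac\theta\kappa\Big)\frac{\hat Z}a+96\lambda\kappa A+\frac{114\,\Lambda\kappa A}{\lambda aN}(1+J).\tag{17}$$

Here $\Lambda=O(n\log(2\kappa TN))$. Since $U_t$ is $1$-Lipschitz in the account, we also have $\hat Z\le\kappa(E\hat C+2)\le4\kappa(1+J)<\infty$.

(a) Take $\lambda=\theta/(14\kappa)$. The first term of (17) vanishes, and the second is at most $0.07\varepsilon$. For $c$ large enough, the third is at most $0.1\varepsilon(1+J)$. Hence $J\le1+0.3\varepsilon$. By (9),

$$E\hat R\le\frac{1+0.36\varepsilon}{1-0.01\varepsilon}\le1+\varepsilon.$$

(b) Take $\theta=0$ and $\lambda=\varepsilon a/(1000\kappa)$. The first term of (17) is at most $0.056\varepsilon(1+J)$. The second is at most $0.096\varepsilon$, because $aA\le1$. For $c$ large enough, the third is at most $0.044\varepsilon(1+J)$. Hence $E\hat R\le J\le1+\varepsilon$. □

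**Remarks:**

- The credit requires no estimate of $\mathrm{OPT}$ or of the scale of demand, and no additional optimization.
- Since $\hat R\ge\mathrm{OPT}$, Markov's inequality gives $\hat R\le(1+\varepsilon/q)\,\mathrm{OPT}$ with probability at least $1-q$.

**Comparison with the risk-neutral bounds:** In the undiscounted single-item backlog model, with or without order capacities, $\kappa=\kappa_0T$. For a fixed cost ratio, Theorem 4.1(a) then requires $T^2/(a\varepsilon^2)$ paths up to logarithms. At a fixed confidence level, this improves on the powers of $T$ in [7, 9] even when $a=1$. Those papers have a better, logarithmic dependence on the failure probability.

### 4.5 A Lower Bound for All Methods

The following two-point argument is standard. It shows that the factor $1/(a\varepsilon^2)$ cannot be improved.

**Theorem 4.6 (Necessary sample size)** *Let $\kappa\ge1$, $a\in(0,1]$ and $N,T\ge1$. For every method that maps $N$ demand paths to a policy, there is a single-item problem satisfying (A1)–(A3) on which the expected relative regret is at least*

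$$\frac1{48}\min\Big\{1,\sqrt{\frac\kappa{aN}}\Big\}.$$

**Proof:** Let all periods after the first have zero demand and zero orders, with no carry-over. In the first period, orders lie in $[0,1]$ and are free, and $\ell_1(y,d)=(y-d)^++\kappa(d-y)^+$. Demand is $1+1/\kappa$ with probability $p_\pm$, and $0$ otherwise, where

$$p_\pm=\frac{a(1\pm u)}{\kappa+1},\qquad u=\min\Big\{\frac12,\sqrt{\frac\kappa{32aN}}\Big\}.$$

High demand is the worse outcome for every feasible order, and $p_\pm\le a$. The trimmed cost of $y$ is therefore

$$y+\frac{p_\pm}a(\kappa+1)(1-y)=1\pm u(1-y).$$

An order $y\le1/2$ has relative regret at least $u/2$ under $p_+$. An order $y>1/2$ has relative regret at least $u/2$ under $p_-$.

The Kullback–Leibler divergence between the two laws of the sample is at most

$$\frac{N(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{16Nau^2}{\kappa+1}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of them, the method orders on the wrong side of $1/2$ with probability at least $1/4$. Its expected relative regret is then at least $u/8$. □

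## 5 Conclusions

When orders adapt to demand, solving the trimmed empirical problem exactly can waste data. The sample sets a target that is slightly too low, and the policy takes risks to meet it. For convex systems with independent periods, a small running credit removes the resulting loss. With $n$ and $\kappa$ fixed, it lowers the worst-case data requirement from $1/(a^2\varepsilon^2)$ to the optimal $1/(a\varepsilon^2)$, up to logarithms, at every horizon.

Our upper and lower bounds still differ by a factor $n\kappa$ and by logarithms, so we do not claim optimality for systems with long memory. The proof uses convexity and does not cover fixed ordering costs or dependence across periods. The results concern the amount of data needed; we make no claim about the time needed to solve (3).

## References

[1] Bäuerle, N., Ott, J. (2011): Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research,* 74:361-379.

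[2] Bertsimas, D., Thiele, A. (2005): A data-driven approach to newsvendor problems. Working paper.

[3] Besbes, O., Mouchtaki, O. (2023): How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science,* 69(10).

[4] Besbes, O., Rieger, A. (2026): How risky is your data-driven policy? arXiv:2611.04292.

[5] Chávez, C., Li, Y. (2026): Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795.

[6] Chen, X., Sim, M., Simchi-Levi, D., Sun, P. (2007): Risk aversion in inventory management. *Operations Research,* 55(5):828-842.

[7] Cheung, W.C., Simchi-Levi, D. (2019): Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research,* 44(2):668-692.

[8] Jiang, X., Tang, L.C., Ye, Z., Zhang, X. (2026): Risk aversion in a data-driven multi-period inventory control problem. As cited in [4].

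[9] Levi, R., Roundy, R., Shmoys, D. (2007): Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research,* 32(4):821-839.

[10] Liang, T., Rakhlin, A., Sridharan, K. (2015): Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory.*

[11] Qin, H., Simchi-Levi, D., Zhu, R. (2026): Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

[12] Rockafellar, R.T., Uryasev, S. (2002): Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance,* 26:1443-1471.

[13] Smith, J., Winkler, R. (2006): The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science,* 52(3):311-322.

[14] Wang, K., Kallus, N., Sun, W. (2023): Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. arXiv:2302.03201.

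[15] Xie, Y., Ma, W., Xin, L. (2024, revised 2026): VC theory for inventory policies. arXiv:2404.11509.
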